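# A Short Proof of QUIC-FL's Error Guarantee via Archimedes' Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

QUIC-FL is a Distributed Mean Estimation (DME) method in which $n$ clients apply a common random rotation to their $d$-dimensional vectors and quantize the coordinates without bias. Its main guarantee is a Normalized Mean Squared Error (NMSE) of $\frac1n\big(\chi+O(\sqrt{\log d/d})\big)$, where $\chi$ is the error of quantizing a standard normal variable. We give a short, self-contained proof that bounds the deviation in both directions and removes the logarithm. To do so, we use Archimedes' theorem on the sphere to reduce the problem to comparing uniform distributions on two nested intervals.

## 1 Introduction

In federated learning, a server repeatedly averages model updates that are too large to send at full precision. The *Distributed Mean Estimation (DME)* problem isolates this step: $n$ clients each compress a vector in $\mathbb R^d$, and the server must approximate the average from the compressed messages. Several DME methods randomly rotate the vectors before quantizing them [1, 2, 3].

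QUIC-FL, due to Ben-Basat et al. [4], combines a rotation common to all clients with an unbiased quantizer designed for the normal distribution. Rotated coordinates are only approximately normal, and the main theorem of [4] (Theorem 3.1 there) states that this mismatch changes the NMSE by $O\big(\frac1n\sqrt{\log d/d}\big)$. We first review the available routes to such a statement.

The original proof [4, Appendix C] represents the rotated vector as a normalized Gaussian vector. It splits on the event that the Gaussian's norm is typical and uses a tail bound from [3] for the complement. It then expands the squared error into three terms and tunes the width of the event. However, it addresses only the upper bound, and its last step needs a further argument (see Section 4).

A different route is to invoke a total variation bound between a spherical coordinate and a normal variable [5, 6]. This gives the better rate $O(1/d)$, but it moves the work into the cited bound, whose proof estimates ratios of densities and of Gamma functions.

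More recently, Ben-Basat et al. [7] proved an analogous guarantee with two Randomized Hadamard Transforms (RHTs) in place of the uniform rotation. Their analysis uses the Berry–Esseen theorem and requires the quantizer's error function to have bounded variation.

In this work, we prove the theorem of [4] without these tools (Table 1). After a suitable conditioning, the rotated coordinate and the normal variable are both *exactly uniform*, on nested intervals of almost the same length. The only moment computation left is the variance of an average of $d$ squared normals.

| Analysis | Transform | Main tools | Bound on $n\cdot\mathit{NMSE}-\chi$ |
|---|---|---|---|
| Original [4] | Uniform rotation | Tail bound, three-term expansion, tuned cutoff | $\le O(\sqrt{\log d/d})$ |
| Via [5, 6] | Uniform rotation | Density ratios, Gamma function estimates | $\pm O(1/d)$ |
| [7] | Two RHTs | Berry–Esseen, bounded variation | $\pm O(1/\sqrt d)$ |
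| **This paper** | Uniform rotation | Archimedes' theorem, one variance | $\pm O(1/\sqrt d)$ |

*Table 1: Routes to QUIC-FL's guarantee, for a fixed quantizer whose error on $\mathcal N(0,1)$ is $\chi$.*

## 2 Preliminaries

**Notation.** As in [4], vectors carry an overline, estimates carry a hat, and indices start at $0$. Throughout, $Z\sim\mathcal N(0,1)$, and $Y$ is a coordinate of a uniformly random point on the sphere of radius $\sqrt d$ in $\mathbb R^d$.

**Problem and Metric.** Client $c\in\{0,\dots,n-1\}$ holds a nonzero vector $\overline x_c\in\mathbb R^d$. The server outputs an estimate $\widehat{\overline x}_{avg}$ of $\overline x_{avg}=\frac1n\sum_c\overline x_c$, whose error is measured by

$$
\mathit{NMSE}=\frac{\mathbb E\big[\|\widehat{\overline x}_{avg}-\overline x_{avg}\|_2^2\big]}{\frac1n\sum_c\|\overline x_c\|_2^2}.
$$

**The Quantizer.** QUIC-FL fixes a threshold $t_p$ and a set $\mathcal Q_{b,p}$ of $2^b$ values whose range covers $[-t_p,t_p]$. Neither depends on $n$, $d$, or the inputs. A number $z$ with $|z|>t_p$ is sent exactly, so $\widehat z=z$. Any other $z$ is randomly rounded to one of its two neighbors in $\mathcal Q_{b,p}$, with probabilities that make the result unbiased. Define

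$$
F(z)=\mathbb E\big[(z-\widehat z)^2\big],\qquad M=\sup_z F(z),\qquad \chi=\mathbb E\big[(Z-\widehat Z)^2\big]=\mathbb E[F(Z)].
$$

We use only two properties of the quantizer:

- **(Unbiasedness)** $\mathbb E[\widehat z]=z$ for every $z\in\mathbb R$.
- **(Boundedness)** $F$ is measurable and $M<\infty$.

The second holds because $F(z)=(z-q)(q'-z)$ when $z$ is rounded to the neighbors $q\le z\le q'$, and $F(z)=0$ when $|z|>t_p$.

**The Algorithm.** All parties share a uniform random rotation $T$, i.e., a Haar-distributed orthogonal map. Client $c$ computes $\overline Z_c=\frac{\sqrt d}{\|\overline x_c\|_2}T(\overline x_c)$, quantizes each coordinate to obtain $\widehat{\overline Z}_c$, and sends it together with $\|\overline x_c\|_2$. The server outputs

$$
\widehat{\overline x}_{avg}=T^{-1}\Big(\frac1n\sum_c\frac{\|\overline x_c\|_2}{\sqrt d}\,\widehat{\overline Z}_c\Big).\tag{1}
$$

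**Randomness.** The randomness used for quantization is independent across clients and independent of $T$.

## 3 The Analysis of QUIC-FL

Section 3.1 explains what the proof must handle, and Section 3.2 presents its idea. We state the guarantee in Section 3.3 and discuss extensions in Section 3.4.

### 3.1 Proof Goals

Unbiasedness gives the exact identity $\mathit{NMSE}=\frac1n\mathbb E[F(Y)]$, so the task is to compare $\mathbb E[F(Y)]$ with $\mathbb E[F(Z)]$.

It is easy to couple $Y$ and $Z$ so that they are close, which would suffice for a Lipschitz $F$. However, the guarantee of [4] is also asserted for quantizers with client-specific shared randomness, whose error functions can jump at $\pm t_p$. For example, in the one-bit scheme of [4, Section 3.5], $F$ drops from about $5.29$ to $0$ at $t_p$. We therefore want an argument that needs no smoothness.

### 3.2 Nested intervals

Archimedes showed that the height of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. To use this in $d$ dimensions, take a standard Gaussian vector and reveal everything about it *except the direction of its first three coordinates*.

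The first coordinate is now uniform on an interval centered at $0$. The vector's norm is already known, so normalizing the vector only rescales this interval, by a factor that is typically $1\pm O(1/\sqrt d)$. A bounded function has nearly the same average over the two intervals.

### 3.3 Putting it all together

Appendix A turns this idea into a complete proof of the following guarantee.

**Theorem 3.1.** *For all $n,d\ge1$ and all nonzero inputs $\overline x_0,\dots,\overline x_{n-1}\in\mathbb R^d$, QUIC-FL satisfies*

$$
\Big|\mathit{NMSE}-\frac1n\,\mathbb E\big[(Z-\widehat Z)^2\big]\Big|\le\frac Mn\sqrt{\frac2d}.
$$

In particular,

$$
\mathit{NMSE}=\frac1n\,\mathbb E\big[(Z-\widehat Z)^2\big]+O\Big(\frac1n\sqrt{\frac{\log d}{d}}\Big),
$$

which is Theorem 3.1 of [4]. As in [4], the hidden constant depends only on the quantizer.

Here the constant is explicit: $M\le\Delta^2/4$, where $\Delta$ is the largest gap between neighbors in $\mathcal Q_{b,p}$. For example, with $b=1$ and $p=2^{-9}$, the two values are $\pm t_p\approx\pm3.097$, so $M<9.6$ and $\chi\approx8.6$. For $d=2^{20}$, the theorem places $n\cdot\mathit{NMSE}$ within $0.014$ of $\chi$.

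### 3.4 Extensions

**Client-specific shared randomness.** In the variants of [4, Appendix D], a value $z\in[-t_p,t_p]$ is estimated by an entry $R(h,x)$ of a fixed finite table, where $h$ is a shared random value and $x$ is the message. These estimates are unbiased over the client's shared and private randomness together. Hence $F(z)=\mathbb E[\widehat z^{\,2}]-z^2\le\max_{h,x}R(h,x)^2$ on $[-t_p,t_p]$, and $F=0$ elsewhere. Both properties from Section 2 hold, so Theorem 3.1 and its proof apply unchanged, with each variant's own $\chi$ and $M$.

**Exactly sent coordinates.** The threshold is chosen so that $\Pr[|Z|>t_p]=p$. Applying Lemma A.1 below to the indicator of $\{|z|>t_p\}$ shows that the expected fraction of exactly sent coordinates is within $\sqrt{2/d}$ of $p$.

## 4 Related Works

Section 1 compared the known routes to the guarantee. We now trace the individual ingredients.

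**Analyses of QUIC-FL.** The reduction to one coordinate appears in [4]. So does the representation of a spherical point as a normalized Gaussian vector, which is classical [8] and also underlies [2, 3]. The error function $F$ is used in [4, Appendix E] and in [7], which points out the difficulty caused by its jumps.

Our proof departs from [4] in how it compares $Y$ with $Z$. In our notation, the argument of [4, Appendix C] arrives at $\mathbb E[(Z-\widehat Y)^2]$ and identifies it with $\chi$, although $\widehat Y$ is the quantization of $Y$ rather than of $Z$. By unbiasedness, this quantity equals $\mathbb E[F(Y)]+\mathbb E[(Z-Y)^2]$. That step therefore still requires comparing $\mathbb E[F(Y)]$ with $\mathbb E[F(Z)]$, which is what Lemma A.1 does.

**Normal approximation on the sphere.** Lemma A.1 says that the total variation distance between $Y$ and $Z$ is at most $\sqrt{2/d}$. Sharper bounds are known. Diaconis and Freedman [5] obtain $4/(d-4)$ for $d\ge5$, and Dümbgen, Samworth, and Wellner [6, Corollary 5] obtain $3/(2d-3)$ for $d\ge4$. Either can replace $\sqrt{2/d}$ in Theorem 3.1. The latter work also separates a block of Gaussian coordinates into its length and direction, and then compares the densities of the lengths. We instead condition on the lengths and use only the direction. Our contribution is this elementary argument, which we have not seen elsewhere, rather than the rate.

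**Mixtures of uniform distributions.** Khintchine [9] showed that symmetric unimodal distributions are scale mixtures of uniform ones. Pitman and Ross [10, Proposition 1.3] discuss how Archimedes' theorem yields such a representation of the normal distribution; it is the identity $Z=AU$ in Equation (2) below. In federated learning, the same mixture has been used to produce Gaussian noise by dithering [11].

## Appendix A: Proof of the NMSE Guarantee

We treat a single coordinate first and then sum over coordinates and clients. Only the definitions in Section 2 are needed.

**Lemma A.1.** *For every $d\ge1$ and every measurable $F:\mathbb R\to[0,M]$,*

$$
\big|\mathbb E[F(Y)]-\mathbb E[F(Z)]\big|\le M\sqrt{2/d}.
$$

*Proof.* Both expectations lie in $[0,M]$, so we may assume $d\ge3$. Let $G_0,\dots,G_{d-1}$ be independent $\mathcal N(0,1)$ variables, and set

$$
A=\sqrt{G_0^2+G_1^2+G_2^2},\qquad U=\frac{G_0}{A},\qquad L=\sqrt{\frac{G_0^2+\dots+G_{d-1}^2}{d}}.
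$$

The density of a standard Gaussian vector depends only on its length, so its direction is uniform and independent of its length. Applying this in $\mathbb R^d$, we may take

$$
Z=G_0=A\cdot U,\qquad Y=\frac{G_0}{L}=\frac AL\cdot U.\tag{2}
$$

Applying it in $\mathbb R^3$, we see that $U$ is the height of a uniform point on the unit sphere and is independent of $(A,G_3,\dots,G_{d-1})$. Since $dL^2=A^2+\sum_{i\ge3}G_i^2$, it follows that $U$ is independent of $(A,L)$. Moreover, $U$ is uniform on $[-1,1]$. This is Archimedes' theorem: the band at height $u$ has circumference $2\pi\sqrt{1-u^2}$ and slant width $du/\sqrt{1-u^2}$, so its area is $2\pi\,du$.

Thus, given $(A,L)$, the variable $Z$ is uniform on $[-A,A]$ and $Y$ is uniform on $[-A/L,A/L]$. The shorter interval occupies a fraction $\lambda=\min\{L,1/L\}$ of the longer one. The average of $F$ over the longer interval is therefore $\lambda$ times its average over the shorter one, plus $1-\lambda$ times a number in $[0,M]$. Hence

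$$
\big|\mathbb E[F(Y)\mid A,L]-\mathbb E[F(Z)\mid A,L]\big|\le M(1-\lambda)\le M\,|L-1|\le M\,|L^2-1|.
$$

Finally, $L^2$ is the average of $d$ independent variables with mean $1$ and variance $2$. Taking expectations and using Cauchy–Schwarz,

$$
\big|\mathbb E[F(Y)]-\mathbb E[F(Z)]\big|\le M\,\mathbb E\big[|L^2-1|\big]\le M\sqrt{\operatorname{Var}[L^2]}=M\sqrt{2/d}.\qquad\blacksquare
$$

It remains to express the NMSE in terms of $Y$.

**Theorem 3.1 (restated).** *For all $n,d\ge1$ and all nonzero inputs, QUIC-FL satisfies $\big|\mathit{NMSE}-\frac\chi n\big|\le\frac Mn\sqrt{2/d}$.*

*Proof.* By Equation (1),

$$
T\big(\widehat{\overline x}_{avg}-\overline x_{avg}\big)=\frac1n\sum_c\frac{\|\overline x_c\|_2}{\sqrt d}\big(\widehat{\overline Z}_c-\overline Z_c\big).
$$

Given $T$, the summands are independent and have mean zero, so the cross terms in the expected squared norm vanish. Since $T$ preserves norms,

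$$
\mathbb E\Big[\|\widehat{\overline x}_{avg}-\overline x_{avg}\|_2^2\ \Big|\ T\Big]=\frac1{n^2}\sum_c\frac{\|\overline x_c\|_2^2}{d}\sum_{i=0}^{d-1}F\big(\overline Z_c[i]\big).
$$

Each $\overline Z_c$ is uniform on the sphere of radius $\sqrt d$, so each $\overline Z_c[i]$ is distributed as $Y$. Averaging over $T$ and dividing by $\frac1n\sum_c\|\overline x_c\|_2^2$ gives

$$
\mathit{NMSE}=\frac1n\,\mathbb E[F(Y)].
$$

Since $\chi=\mathbb E[F(Z)]$, Lemma A.1 completes the proof. $\blacksquare$
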